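# DP-MaxUp: A Sharp Noise Threshold for Certified Training on Worst-Case Data Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-InstaHide protects a learner from poisoned data by averaging $k$ records and adding Laplacian noise of scale $\sigma$. Its authors also report an especially strong defense when such noise is combined with MaxUp, which draws $m$ augmented copies and trains on the one with the highest loss. Their guarantee does not cover this combination, and the selection can undo the noise.

We determine how much protection survives. Suppose $\ell$ of $n$ records are poisoned, and let $p=\ell k/n$. Without MaxUp, order $p^{-2}$ samples can be used before the poisons can affect some learner. If $k\sigma>1/\ln(27/16)\approx1.911$, the same holds with MaxUp, for every $m$, every adaptively chosen loss and every dimension. Below this threshold, the worst $m$ leaves only order $p^{-\alpha}$ samples, for an explicit $\alpha\in(1,2)$. The worst $m$ is logarithmic in $1/p$, and much larger $m$ is safer. With Gaussian noise of any scale, the worst $m$ leaves order $1/p$ samples, the same as adding no noise. Finally, for large $k\sigma$, MaxUp multiplies the worst-case Rényi privacy loss by an explicit constant that never exceeds $3/2$.

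## 1. Introduction

A model trained on unvetted data can be steered by whoever contributes a few of the records. One remedy is to randomize training until the presence of those records is statistically invisible, so that no attack built from them can work reliably (Ma et al., 2019). Borgnia et al. (2021) obtain this kind of protection from data augmentation. Their method, DP-InstaHide, adds Laplacian noise to the average of $k$ random records, and they prove that it is differentially private (DP).

Their experiments go further than their theorem. They find that Laplacian noise combined with MaxUp (Gong et al., 2020) stops an adaptive attack altogether. Yet MaxUp inspects several noisy copies of the same input and keeps an extreme one, using a loss that depends on all earlier training. This may strip away the very noise on which the guarantee rests.

We ask how much noise is needed for the guarantee to survive MaxUp. The answer is a phase transition in the product $k\sigma$. For fixed $k$ and $\sigma$, one epoch of $n$ samples tolerates order $\sqrt n$ poisons above the threshold, however many copies are drawn. Below the threshold, the number tolerated for the worst $m$ has order $n^w$, where $w<1/2$ solves

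$$(1+w)^{1+1/w}=4w\,e^{1/(k\sigma)}.\tag{1}$$

Both orders have matching upper and lower bounds. Mixup thus has a qualitative role: increasing $k$ at a fixed noise level carries the mechanism across the threshold. The choice of Laplacian noise matters too. Among symmetric log-concave noises, exactly those with exponential tails keep an advantage over adding no noise.

### 1.1 Related Work

**Poisoning certificates** based on privacy go back to Ma et al. (2019). Recent versions use privacy profiles (Saxena et al., 2026) or $f$-divergences (Rose and Oprea, 2026).

**Private mixup** with Gaussian noise was analyzed by Lee et al. (2019) and Li et al. (2024). The latter identify $T\asymp(n/k)^2$ as the number of samples available at constant privacy. Neither these analyses nor that of Borgnia et al. includes a selection step.

**Private selection** is the closest line of work. Liu and Talwar (2019) show that the best of $m$ runs of $\epsilon$-DP algorithms can cost $m\epsilon$, or order $\epsilon\ln(1/\delta)$ under approximate DP. Cohen and Lyu (2023) match the latter bound. For $\epsilon<1$, they also show that long sequences of selections incur only constant overhead per selection. It is therefore known qualitatively that selection is cheap for small $\epsilon$.

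Papernot and Steinke (2022) and Koskela et al. (2024) mainly study a random number of runs. Specialized to fixed $m$, Lemma 7 of Papernot and Steinke contains the product $P(A)^\lambda Q(A)^{1-\lambda}$ that determines our exponent. Combined with our subsampling argument, it would give our Hellinger bounds away from the threshold with an extra factor $m$. Their condition $e^\epsilon\le\lambda/(\lambda-1)$ for a Poisson number of runs is the counterpart of our exponent for very large $m$.

These works do not determine the cost of selection inside a subsampled training run. We obtain its exact order for every $m$, and with it the threshold, the matching attacks and the classification of noises. We also find the sharp constant for large $k\sigma$.

**Standard tools** that we use include the density of a maximum, the subsampling coupling (Balle et al., 2018), and the reduction of log-concave noise to one dimension (Awan and Dong, 2022). The integration by parts in Theorem 4 is related to the hazard-rate formula for Fisher information of Efron and Johnstone (1990).

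## 2. MaxUp as a Threat to Noise-Based Defenses

Records lie in a subset of $\mathbb R^d$ of $\ell_1$-diameter at most one. Labels, if present, are coordinates of the record and are noised with it. At each step $t=1,\dots,T$, *DP-MaxUp* does the following.

1. It draws $k$ distinct records uniformly, independently of earlier steps, and computes their mean $\bar x$.
2. It forms candidates $\bar x+\sigma\xi_1,\dots,\bar x+\sigma\xi_m$, where all coordinates of the $\xi_i$ are independent with density $f$.
3. It outputs the candidate that maximizes a loss $L_t$, breaking ties at random.

The loss $L_t$ is any measurable function determined by the earlier outputs and the learner's coins. The $T$ outputs form the *transcript*, from which the model is computed. Unless stated otherwise, $f(t)=e^{-|t|}/2$, so $m=1$ is DP-InstaHide. Throughout,

$$\epsilon=\frac1{k\sigma}.$$

All our lower bounds use one **test instance**. Clean records equal $0\in\mathbb R$, poisons equal $1$, and the loss is always $L_t(z)=-z$. The output is then the smallest candidate.

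This instance already shows that pure DP is fragile. Suppose one of $n$ records is poisoned. Every output above $1/k$ has likelihood ratio $1+\frac kn(e^{m\epsilon}-1)$ against the clean dataset. Composition and subsampling give a matching upper bound, so the exact pure privacy parameter is

$$T\ln\Big(1+\frac kn\big(e^{m/(k\sigma)}-1\big)\Big).\tag{2}$$

At $m=k$, MaxUp cancels the factor $k$ that mixup contributes to the exponent.

However, these outputs require all $m$ candidates to be large, which is exponentially unlikely. The protection that remains depends on the balance between the size of the leak and its rarity.

## 3. DP-MaxUp: A Selection Defense with a Provable Noise Threshold

Let $D$ be a clean dataset. The attacker adds $\ell$ arbitrary records to form $D'$, of size $n$. Put $p=\ell k/n$ and assume $p\le1/2$. For $\ell=1$, this is the adjacency analyzed by Borgnia et al.

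Define the **safe horizon** $T_m$ as the largest $T$ for which the transcripts on $D$ and $D'$ are within total variation $1/2$, for every domain, every such pair of datasets and every rule for choosing losses.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $h_m$ be the supremum of $H^2$ between the outputs of a single step, over all domains, dataset pairs and losses.

**Lemma 1.** *The transcripts are within total variation $\sqrt{Th_m}$, and $\lfloor1/(4h_m)\rfloor\le T_m\le2/h_m$.*

*Proof.* Condition on the learner's coins. Given any common history, the next outputs have affinity $\int\sqrt{dP\,dQ}\ge1-h_m/2$. Integrating out the steps from last to first shows that the transcripts have affinity $a\ge(1-h_m/2)^T$. Hence $\mathrm{TV}^2\le1-a^2\le Th_m$.

Conversely, a fixed loss makes the steps independent, so $\mathrm{TV}\ge1-a\ge1-e^{-TH^2/2}$. If $T>2/h_m$, this exceeds $1/2$ for some instance. ∎

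### 3.1 A Theoretical Guarantee for DP-MaxUp

We allow any even, positive, log-concave density $f$, with distribution function $F$. Let $\kappa\in(0,\infty]$ be the Lipschitz constant of $\ln f$. Laplacian noise has $\kappa=1$ and Gaussian noise has $\kappa=\infty$. Define

$$K=e^{\kappa\epsilon},\qquad \beta(u)=F\big(F^{-1}(u)+\epsilon\big),\qquad \rho(u)=\frac{\beta(u)}u,\qquad \psi(x)=\min(x,x^2).$$

By log-concavity, $\beta'$ is nonincreasing, with limits $K$ at $0$ and $1/K$ at $1$. So $\beta$ is concave, and $\rho$ is nonincreasing from $K$ to $1$.

The following theorem reduces the adaptive problem to one integral.

**Theorem 1.** *Suppose $\kappa<\infty$, and let*

$$I_m=\int_0^1\psi\big(p\,\rho(u)^m\big)\,mu^{m-1}\,du .$$

*There is $c>0$, depending only on $f$ and $\epsilon$, such that for all $m$ and all $p\le 1/2$,*

$$c\,I_m\le h_m\le2p^2+K^2I_m .$$

*Since $I_m\ge p^2$, it follows that $T_m\asymp1/I_m$ for small $p$, uniformly in $m$.*

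*Proof.* We use the elementary bounds

$$\tfrac16\psi(y)\le(\sqrt{1+y}-1)^2\le\psi(y)\quad(y\ge0),\tag{3}$$

together with $(\sqrt{1+y}-1)^2\le y^2$ for $-1\le y\le0$.

Let $N$ be the number of poisons among $k$ records drawn from $D'$. Then $\mathbb EN=p$ and $\mathbb EN(N-1)\le p^2$. Therefore

$$\Pr[N\ge1]\le p,\qquad\Pr[N\ge2]\le p^2/2,\qquad\Pr[N=1]\ge p-p^2\ge p/2.\tag{4}$$

*One candidate.* Let $Q$ and $P$ be the laws of a candidate around two centers at $\ell_1$-distance at most $1/k=\epsilon\sigma$. Put $r=dP/dQ$. For every event $A$, possibly randomized,

$$1/K\le r\le K,\qquad P(A)\le\beta(Q(A)).\tag{5}$$

The first claim follows from the definition of $\kappa$. For the second, write $\beta_t$ for $\beta$ with $t$ in place of $\epsilon$. Suppose the centers differ by $t\sigma$ in one coordinate, and condition on the other coordinates. The Neyman–Pearson lemma and concavity give $P(A)\le\beta_t(Q(A))$. In general, move one coordinate at a time and use $\beta_t\circ\beta_{t'}=\beta_{t+t'}$.

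*The winner.* Attach an independent uniform tie-breaker to each candidate. Keeping it in the output can only increase divergences. Let $u$ and $v$ be the probabilities, under $Q$ and $P$ respectively, that a fresh candidate ranks below a given one. Under $Q$, the variable $u$ is uniform on $[0,1]$.

The winner of $m$ draws has law $Q_m=mu^{m-1}Q$ or $P_m=mv^{m-1}rQ$. Thus

$$R:=\frac{dP_m}{dQ_m}=r\,(v/u)^{m-1},\qquad U:=u^m\text{ is uniform under }Q_m.\tag{6}$$

By (5), $v\le\beta(u)$. Hence $R\le K\rho(u)^m$, whatever the loss.

*Upper bound.* Generate a sample from $D'$ by drawing $k$ clean records and then replacing a random $N$ of them with random poisons. Choose the order of the replacements in advance, and condition on everything except $N$.

The clean output now has a law $Q_m$ as above. The poisoned output has law $Q_m$ when $N=0$, and a law $P_m$ as above when $N=1$. Put $\pi=\Pr[N=1\mid N\le1]$, so that $\pi\le p$. By joint convexity of $H^2$, it suffices to bound

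$$2\Pr[N\ge2]+\mathbb E_{Q_m}\Big(\sqrt{1+\pi(R-1)}-1\Big)^2.$$

By (3) and (4), this is at most $2p^2+\mathbb E_{Q_m}\psi(pR)\le2p^2+K^2I_m$.

*Lower bound.* In the test instance, consider the event that all candidates exceed $-\sigma F^{-1}(u)$. This event can be read off the output. It has probability $u^m$ when $N=0$ and at least $\beta(u)^m$ when $N\ge1$. By (3) and (4),

$$h_m\ge\frac{u^m}6\,\psi\Big(\frac p2\big(\rho(u)^m-1\big)\Big)\qquad(0<u<1).\tag{7}$$

Take $u=2^{-1/m}$ and put $b=(2\beta(1/2)-1)\ln2>0$. Concavity of $\beta$ gives

$$\rho(u)-1\ge(2\beta(1/2)-1)\frac{1-u}{u}\ge \frac bm .$$

So $\rho(u)^m-1\ge b$, and

$$h_m\ge b^2p^2/48.\tag{8}$$

Neither (7) nor (8) requires $\kappa<\infty$.

In the test instance we have $v=\beta(u)$, so $R\ge\rho(u)^m/K^2$. By (4), the likelihood ratio of the poisoned output to the clean output is at least $1-p+pR/2$. Wherever $\rho(u)^m\ge4K^2$, we have $R\ge4$, and this ratio is at least $1+p\rho(u)^m/(4K^2)$. The remaining values of $u$ contribute at most $16K^4p^2$ to $I_m$. Hence (3) gives

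$$h_m\ge\frac{I_m-16K^4p^2}{96K^4}.$$

Together with (8), this proves $h_m\ge cI_m$. ∎

*Remark.* Up to constants, no adaptive sequence of losses in any dimension leaks more than one fixed linear loss on the real line.

### 3.2 The Threshold for Laplacian Noise

Equation (1) has a unique solution $w\in(0,1)$. Indeed, the function $(1+1/w)\ln(1+w)-\ln(4w)$ has derivative $-\ln(1+w)/w^2$, and it decreases from $\infty$ to $0$ on $(0,1)$. Put

$$\alpha=\frac1{1-w},\qquad s_*=\frac1{\ln(27/16)}.$$

Then $\alpha$ increases with $k\sigma$, and $\alpha=2$ exactly when $k\sigma=s_*$.

**Theorem 2.** *Use Laplacian noise, fix $k\sigma$, and let $p\to0$. Implied constants depend only on $k\sigma$.*

*(a) If $k\sigma>s_*$, then $T_m\asymp p^{-2}$ uniformly in $m$.*

*(b) If $k\sigma=s_*$, then $\min_mT_m\asymp p^{-2}/\sqrt{\ln(1/p)}$.*

*(c) If $k\sigma<s_*$, then $\min_mT_m\asymp p^{-\alpha}$. This order is attained at some $m\asymp\ln(1/p)$.*

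*(d) If $m=o(\ln(1/p))$, then $T_m=p^{-2+o(1)}$. If $m/\ln(1/p)\to\infty$, then $T_m=p^{-\min(2,\alpha_\infty)+o(1)}$, where $\alpha_\infty=1/(1-e^{-\epsilon})>\alpha$.*

*Proof.* Here $K=e^\epsilon$ and

$$\beta(u)=\begin{cases}Ku,&u\le 1/(2K),\\ 1-\dfrac1{4Ku},&1/(2K)\le u\le 1/2,\\ 1-(1-u)/K,&u\ge1/2.\end{cases}$$

We first show that

$$\beta(u)\le u^w,\quad\text{with equality in }(0,1)\text{ only at }u_*=(1+w)^{-1/w}.\tag{9}$$

On the middle piece, put $v=\beta(u)$, so that $u=1/(4K(1-v))$. The inequality becomes $v^{1/w}(1-v)\le1/(4K)$. The left side has a unique, nondegenerate maximum at $v=1/(1+w)$, and (1) says that the maximum equals $1/(4K)$.

The corresponding point is $u_*$. It is interior to the middle piece, because $1/(1+w)>1/2$ and $(1+w)^{1/w}>2$. On each outer piece, $\beta$ is affine, $u^w$ is strictly concave, and the inequality holds at the endpoints. This proves (9).

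Since $\beta(1/2)<2^{-w}$, comparing slopes on $[1/2,1]$ also gives $w<1/K$. Thus $\alpha<\alpha_\infty$.

By (9), $\rho(u)^m\le U^{-1/\alpha}$, where $U=u^m$. Therefore, for every $m$,

$$I_m\le\Psi_\alpha,\qquad\text{where}\quad\Psi_a=\int_0^1\psi\big(pU^{-1/a}\big)\,dU .$$

Direct integration, splitting at $U=p^a$ when $a\le2$, gives

$$\Psi_a\le\begin{cases}\dfrac a{a-2}\,p^2,&a>2,\\ 2p^2\big(1+\ln(1/p)\big),&a=2,\\ \dfrac a{(a-1)(2-a)}\,p^a,&1<a<2.\end{cases}\tag{10}$$

In the other direction, $\rho$ is nonincreasing, so

$$I_m\ge u^m\,\psi\big(p\rho(u)^m\big)\qquad(0<u\le1).\tag{11}$$

Part (a) follows from (10) and $I_m\ge p^2$.

For (c), put $\rho_*=\rho(u_*)=u_*^{-1/\alpha}$ and take $m=\lceil\ln(1/p)/\ln\rho_*\rceil$. Then $1\le p\rho_*^m\le\rho_*$. So (11) gives

$$I_m\ge u_*^m=\rho_*^{-\alpha m}\ge(p/\rho_*)^\alpha,$$

which matches (10).

The first claim of (d) follows from $p^2\le I_m\le K^{2m}p^2$. For the second, fix $0<w'<1/K$ and put $\alpha'=1/(1-w')$. Since $\beta'(1)=1/K$, there is $u_1<1$ such that $\beta(u)\le u^{w'}$ on $[u_1,1]$. On $(0,u_1)$, use (9) and $\psi(x)\le x$. We obtain

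$$I_m\le\Psi_{\alpha'}+\frac pw\,u_1^{mw}.\tag{12}$$

The last term is $o(p^2)$ when $m/\ln(1/p)\to\infty$. Letting $w'$ approach $1/K$ gives the required upper bound on $I_m$.

For the lower bound, choose $u$ with $\rho(u)^m=1/p$. Then $u\to1$, so $\ln(1/u)/\ln\rho(u)\to\alpha_\infty$. By (11), $I_m\ge u^m=p^{\alpha_\infty+o(1)}$. We also have $I_m\ge p^2$, and (d) follows.

Part (b) is proved in the appendix. ∎

*Remark.* Protection is not monotone in $m$. For $1/\ln2<k\sigma<s_*$, both very small and very large $m$ retain the exponent $2$, while a logarithmic $m$ loses a power of $p$.

### 3.3 Comparison to Other Noise Distributions

For general $f$, define

$$w_f=\inf_{0<u<1}\frac{\ln\beta(u)}{\ln u},\qquad\alpha_f=\frac1{1-w_f}.$$

By (9), these equal $w$ and $\alpha$ for Laplacian noise.

**Theorem 3.** *Fix an even, positive, log-concave density $f$ and fix $k\sigma$. As $p\to0$,*

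$$\min_mT_m=p^{-\min(2,\alpha_f)+o(1)}.$$

*We have $w_f\le e^{-\kappa\epsilon}$, with equality for logistic noise, and $w_f>0$ exactly when $\kappa<\infty$.*

*If $\kappa=\infty$, as for Gaussian noise, then $\min_mT_m\asymp1/p$ with absolute constants. In that case $T_m=p^{-1+o(1)}$ whenever $m/\ln(1/p)\to\infty$.*

*Proof.* The ratio $\ln\beta(u)/\ln u$ is continuous and lies in $(0,1)$. It tends to $\beta'(1)=1/K$ as $u\to1$. If $\kappa<\infty$, it tends to $1$ as $u\to0$. This gives $w_f\le1/K$ and the criterion for $w_f>0$.

For logistic noise, the weighted AM–GM inequality gives

$$\beta(u)=\frac{u}{e^{-\epsilon}+(1-e^{-\epsilon})u}\le u^{e^{-\epsilon}}.$$

As $\kappa=1$, equality holds in $w_f\le e^{-\kappa\epsilon}$.

Put $a(u)=\ln(1/u)/\ln\rho(u)$, whose infimum is $\alpha_f$. Suppose first that $\kappa<\infty$. Then $\beta(u)\le u^{w_f}$ gives $I_m\le\Psi_{\alpha_f}$ for all $m$. For each fixed $u$, taking $m=\lceil\ln(1/p)/\ln\rho(u)\rceil$ in (11) gives $I_m\ge(p/\rho(u))^{a(u)}$. These bounds, (10) and $I_m\ge p^2$ determine the exponent.

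Now suppose $\kappa=\infty$. The coupling in Theorem 1 gives $h_m\le2\Pr[N\ge1]\le2p$. Choose $u$ with $\rho(u)^m=1/p$. By (7),

$$h_m\ge u^m/96=p^{a(u)}/96.$$

If $m/\ln(1/p)\to\infty$, then $u\to1$ and $a(u)\to1$. Letting $m\to\infty$ at fixed $p$ also gives $\sup_mh_m\ge p/96$. Lemma 1 completes the proof. ∎

*Remark.* The horizon $1/p$ is what subsampling provides with no noise at all. Intuitively, the extreme of many Gaussians concentrates, which exposes their common center, whereas the extreme of many Laplacians keeps fluctuating on the scale $\sigma$. Logistic noise has the same $\kappa$ as Laplacian noise and lowers the threshold to $1/\ln2\approx1.443$. No other noise in our class with $\kappa=1$ does better.

### 3.4 The Exact Price of MaxUp Far Above the Threshold

The Rényi divergence of order $\lambda>1$ is $D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\int dP^\lambda\,dQ^{1-\lambda}$. Define

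$$\gamma_m=1+m(m-1)\int_0^1u^{m-3}\min(u,1-u)^2\,du .$$

Integration gives $\gamma_1=1$, $\gamma_2=2\ln2$, and

$$\gamma_m=1+\frac{2-m\,2^{2-m}}{m-2}\qquad(m\ge3).$$

Thus $\gamma_m\le3/2$, with equality exactly at $m=3$ and $m=4$, and $\gamma_m\to1$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Use Laplacian noise, let $\ell=1$, and suppose $1<\lambda\le c\,k\sigma$. For every $m$ and every rule for choosing losses, the Rényi divergence of order $\lambda$ between the transcripts, in either direction, is at most*

$$\Big(1+\frac{C\lambda}{k\sigma}\Big)\,\gamma_m\,\frac{\lambda T}{2n^2\sigma^2}.$$

*The constant $\gamma_m$ is sharp. As $\sigma\to\infty$ with the other parameters fixed, the divergence in the test instance is asymptotic to $\gamma_m\lambda T/(2n^2\sigma^2)$.*

*Proof.* Consider any pair $P,Q$ with $|r-1|\le\theta$ and $\lambda\theta\le1/32$, and define $R$ by (6). All expectations are under $Q_m$ unless indicated. We show that for $q\in(0,1]$ and $s\in\{\lambda,1-\lambda\}$,

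$$\mathbb E\big(1+q(R-1)\big)^s\le1+\frac{\lambda(\lambda-1)}2\,q^2\theta^2\big(\gamma_m+C'\lambda\theta\big),\tag{13}$$

where $C'$ is absolute.

The difference $G=v-u$ is a function of $u$. It satisfies $G(0)=G(1)=0$ and $G'(u)=\mathbb E_Q[r-1\mid u]$. Hence $|G|\le\theta\min(u,1-u)$. The linearization of $R-1$ is

$$Y=(r-1)+(m-1)G/u .$$

For $m\ge2$, expand the square and integrate $2GG'$ by parts:

$$\begin{aligned}\mathbb EY^2&=\mathbb E(r-1)^2+m(m-1)\int_0^1\Big(u^{m-2}(G^2)'+(m-1)u^{m-3}G^2\Big)du\\&=\mathbb E(r-1)^2+m(m-1)\int_0^1u^{m-3}G^2\,du\;\le\;\gamma_m\theta^2 .\end{aligned}\tag{14}$$

For $m=1$ the bound is immediate.

Next we control the linearization error uniformly in $m$. Put $W=1+2\ln(1/U)$. Its law does not depend on $m$, since $\ln(1/U)$ is a standard exponential variable. We have $|G/u|\le\theta$ and $|G/u|\le2\theta(1-u)\le2\theta\ln(1/u)$. Using $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, we get

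$$|Y|\le\theta W,\qquad|\ln R-Y|\le\theta^2W,\qquad|\ln R|\le2\theta W .$$

It follows that $|R-1-Y|\le3\theta^2W^2e^{2\theta W}$, and then that

$$(R-1)^2e^{(\lambda+1)|\ln R|}\le Y^2+19\lambda\theta^3W^4e^{8\lambda\theta W}.\tag{15}$$

Because $\lambda\theta\le1/32$, the expectation of $W^4e^{8\lambda\theta W}$ is bounded by an absolute constant.

Both values of $s$ satisfy $s(s-1)=\lambda(\lambda-1)$ and $|s-2|\le\lambda+1$. Taylor's theorem gives

$$\big(1+q(R-1)\big)^s\le1+sq(R-1)+\frac{\lambda(\lambda-1)}2\,q^2(R-1)^2e^{(\lambda+1)|\ln R|}.$$

Taking expectations and using $\mathbb ER=1$, (14) and (15) proves (13).

Now use the coupling from Theorem 1, with $q=k/n$ and $\theta=e^\epsilon-1$. The integral defining $D_\lambda$ is jointly convex, so (13) bounds one step in both directions. Uniform bounds on Rényi divergence add under adaptive composition (Mironov, 2017). Since $q\theta=(1+O(\epsilon))/(n\sigma)$, the upper bound follows.

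For sharpness, let $\epsilon\to0$ in the test instance. The ratio $r$ equals $e^{\pm\epsilon}$ outside an event of probability $O(m\epsilon)$, and

$$G(u)/\epsilon=(\beta(u)-u)/\epsilon\to\min(u,1-u).$$

By dominated convergence in (14), $\mathbb EY^2/\epsilon^2\to\gamma_m$. For fixed $m$, we have $R-1=Y+O(\epsilon^2)$ uniformly. Each of the independent steps therefore contributes $(1+o(1))\lambda q^2\epsilon^2\gamma_m/2$. ∎

*Remark.* A restriction $\lambda=O(k\sigma)$ is necessary. For $\lambda>\alpha$, the event used in (7), taken at $u_*$, gives

$$e^{(\lambda-1)D_\lambda}\ge(k/n)^\lambda u_*^{m(1-\lambda/\alpha)},$$

which diverges with $m$. By (1), $\alpha\sim k\sigma\ln2$ as $k\sigma\to\infty$.

### 3.5 Defending with DP-MaxUp in Practice

**Poisoning certificates.** In the model of Ma et al. (2019), the attacker tries to lower the expectation of a cost bounded in absolute value by $B$. Lemma 1, Theorem 1 and (10) show that this expectation moves by at most

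$$2B\sqrt{T\big(2p^2+e^{2\epsilon}\Psi_\alpha\big)},$$

for every learner and every $m$. If the attacker modifies records rather than adding them, compare both datasets with their common part and double the bound.

Take one epoch, $T=n$, with $k$ and $\sigma$ fixed and $k\sigma\ne s_*$. By Theorem 2, the number of poisons tolerated for all $m$ has order exactly $n^{\min(w,1/2)}$.

| $k\sigma$ (rounded) | 0.51 | 0.76 | 1.16 | above $s_*$ |
|---|---|---|---|---|
| Safe horizon | $p^{-10/9}$ | $p^{-5/4}$ | $p^{-3/2}$ | $p^{-2}$ |
| Poisons in one epoch | $n^{1/10}$ | $n^{1/5}$ | $n^{1/3}$ | $n^{1/2}$ |

**Cutout and CutMix.** Our guarantees use the candidate distribution only through (5). Since $\beta$ is concave, (5) is preserved by mixing over data-independent randomness. The mean may therefore be replaced by any random augmentation of the $k$ records, redrawn for each candidate, provided that changing one record moves it by at most $1/k$ in $\ell_1$. This covers mixup followed by Cutout. It also covers equal-area $k$-way CutMix on the cube $[0,1/d]^d$.

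**Removing the transition.** Suppose each candidate uses a fresh set of $k$ records. The candidates are then independent DP-InstaHide samples. For $\ell=1$, equation (2) with $m=T=1$ shows that they satisfy $|r-1|\le\theta=\frac kn(e^\epsilon-1)$. Applying (13) with $q=1$ gives Rényi divergence $O(\lambda T\theta^2)$ for every $m$, whenever $\lambda\theta\le1/32$. This permits order $(n/k)^2$ steps at every fixed $k\sigma$. The transition thus comes from letting the candidates share their records.

## 4. Discussion

The guarantee of DP-InstaHide survives MaxUp, for all $m$ at once, exactly when $k\sigma>1/\ln(27/16)$. Below this threshold it degrades by an explicit power, and under Gaussian noise it degrades to the level of subsampling alone. Far above the threshold, the price is at most a factor $3/2$. Drawing four candidates, as Borgnia et al. do, is a worst case for this factor.

These results concern guarantees that hold for every dataset, loss and learner. The lower bounds exhibit a real leak in the released samples, but they do not show that ordinary gradient training can be poisoned at the same rate. We report no experiments. The noise used in the image experiments of Borgnia et al. is also far below our threshold once the $\ell_1$-diameter is normalized to one. Since $\gamma_m\ge1$, MaxUp does not improve the worst-case guarantee even at high noise. This suggests that its empirical advantage comes from how particular models respond to the selected samples.

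## A. Appendix

### A.1 The Critical Noise Level

We prove Theorem 2(b). Here $K=27/16$, $w=1/2$ and $u_*=4/9$. Put $g(u)=\beta(u)^2/u$.

By (9), $g\le1$ on $(0,1]$, with equality only at $u_*$ and $1$. The maximum at $u_*$ is nondegenerate. Also $g'(1)=2/K-1=5/27>0$, and $g(u)\to0$ as $u\to0$. Hence there are constants $c,C>0$ such that

$$g(u)\le\exp\big(-c\min\{(u-u_*)^2,\,1-u\}\big)\quad\text{on }(0,1],$$

and $g(u)\ge\exp(-C(u-u_*)^2)$ near $u_*$. Since $1\le\rho\le K$, it follows that

$$\int_0^1\rho(u)^{2m}\,mu^{m-1}\,du=m\int_0^1\rho(u)^2g(u)^{m-1}\,du\asymp\sqrt m .$$

Thus $I_m=O(p^2\sqrt m)$ for every $m$. If $pK^m\le1$, then $\psi(x)=x^2$ throughout the integral defining $I_m$, so $I_m\asymp p^2\sqrt m$. Taking $m=\lfloor\ln(1/p)/\epsilon\rfloor$ gives $I_m\asymp p^2\sqrt{\ln(1/p)}$.

It remains to rule out larger values of $I_m$ at larger $m$. Fix $w'\in(1/2,16/27)$ in (12). Then $\alpha'>2$, so

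$$I_m\le O(p^2)+2p\,u_1^{m/2}.$$

This is $O(p^2)$ once $m\ge2\ln(1/p)/\ln(1/u_1)$. For all smaller $m$, the bound $O(p^2\sqrt m)$ is $O(p^2\sqrt{\ln(1/p)})$. Therefore $\sup_mI_m\asymp p^2\sqrt{\ln(1/p)}$, and Theorem 1 completes the proof. ∎
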